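# A Short Proof of Efficient PAC-learning of DNF with Membership Queries Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Bshouty, Jackson, and Tamon [3] is that a DNF expression with $s$ terms and $r$ relevant variables can be learned to error $\epsilon$ under the uniform distribution with $\tilde O(rs^2/\epsilon^2)$ membership queries, in time $\tilde O(rs^4/\epsilon^2)$. We give a short, self-contained proof that also removes the factor $r$. The learner estimates the low-degree Fourier coefficients of the target once. It then decreases the logistic loss one parity at a time, without further queries. The hypothesis is a single threshold of $\tilde O(s^2)$ parities.

**Keywords:** PAC Learning; Disjunctive Normal Form; Membership Queries; Fourier Transform; Logistic Loss.

## 1 Introduction

DNF expressions have been known to be efficiently learnable from membership queries under the uniform distribution since Jackson's Harmonic Sieve [10]. The Sieve boosts a weak learner that finds parities by the method of Goldreich and Levin [8].

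Bshouty, Jackson, and Tamon [3] made the Sieve much faster by refining an algorithm of Levin [13]. For a target with $s$ terms and $r$ relevant variables out of $n$, their bounds are $\tilde O(rs^2/\epsilon^4)$ queries and time $\tilde O(rs^4/\epsilon^4)$, with a threshold of $\tilde O(s^2)$ parities as hypothesis. With a booster suggested by Klivans and Servedio [12], the bounds become $\tilde O(rs^2/\epsilon^2)$ and $\tilde O(rs^4/\epsilon^2)$. The hypothesis is then a possibly randomized threshold of thresholds of parities.

This paper proves both statements at once, in a stronger form. Theorem 6 learns with $\tilde O(s^2/\epsilon^2)$ queries in time $\tilde O(n+s^4/\epsilon^2)$ and outputs a deterministic threshold of $\tilde O(s^2)$ parities. (The additive $n$ pays for drawing $n$-bit strings, a cost that [3] also incurs but does not display.) Thus the better bounds are compatible with the simpler hypothesis, as was asked in [3, Section 8].

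Two observations make the proof short.

First, only parities on logarithmically many variables are needed. Such a parity is identified by polylogarithmically many signs, so a plain union bound gets all the signs right. This removes the voting decoder and the search for relevant variables of [3, Sections 4.3 and 5.4]. A median replaces the magnitude test of [3, Section 4.4].

Second, the negative gradient of the logistic loss at a real-valued hypothesis $F$ is $(f-\tanh(F/2))/2$. The target $f$ enters only through the first term, so its spectrum needs to be estimated only once. One elementary inequality then shows that $\tilde O(s^2)$ steps suffice. We need no boosting theorem and no reweighted distributions.

We also avoid the reuse of one sample in all boosting stages [3, Section 5.3]. That step requires more than the union bound given for it, because the functions examined in later stages depend on the sample. To our recollection this objection is due to Feldman [5].

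The closest earlier proofs are both Feldman's. The algorithm of [5] keeps the boosting framework and uses $\tilde O(s^4/\epsilon)$ queries and time $\tilde O(ns^4/\epsilon)$, which is better than our result in $\epsilon$. From it we take two ideas: recovering a short parity from few linear measurements, and tabulating the current hypothesis by a Fourier transform. The simplest previous proof of polynomial-time learnability that we know of is in [6]. Following Kalai, Samorodnitsky, and Teng [11], it works from the low-degree spectrum of the target alone. We adopt that plan, along with the polynomial in Lemma 4. However, the analysis in [6] allows $O(s^2/\epsilon^2)$ rounds, and so gives neither the time bound nor the hypothesis size of [3].

Our other tools are also known.

- Lemma 1 is the pairwise independent sampling of [13, 3].
- Hashing the variables to decode a low-degree frequency is used by Amrollahi et al. [1].
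- Coordinatewise medians are familiar from sketching [4].
- The descent is the Frank–Wolfe method [7], whose relation to boosting is discussed in [15]. Gopalan, Kalai, and Klivans [9] earlier optimized over a Fourier $\ell_1$-ball using queries.
- The splitting of the logistic gradient is standard; see [14] for a recent use.
- Axiotis and Sviridenko [2] obtain geometric convergence and sparse solutions from the fact that the logistic loss bounds its own curvature. Lemma 5 uses the same fact.

Our contribution is the combination, which reaches the bounds of [3] without the machinery listed above. No result of these papers is assumed.

Sections 2 and 3 give notation and two sampling facts. Section 4 estimates the low-degree spectrum, and Section 5 proves the main theorem. Section 6, which the main theorem does not use, recovers the general weak parity algorithm of [3]. The separate results of [3] on lower bounds and random bits are not treated here.

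## 2 Definitions and Notation

We identify a vector $a\in\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$, and write $wt(a)$ for its size. The characteristic vector of $I\subseteq[n]$ is $e_I$, and $e_i=e_{\{i\}}$. Arithmetic on bit vectors and matrices is modulo 2. We set $\mathrm{sign}(0)=+1$.

The target $f:\{0,1\}^n\to\{-1,+1\}$ is a DNF with at most $s\ge1$ terms, where $+1$ means true. The oracle $MEM(f)$ returns $f(x)$ on input $x$. Expectations over $x$ are uniform, and the *error* of a hypothesis $h$ is $\Pr[h\ne f]$.

The parity functions are $\chi_a(x)=(-1)^{a\cdot x}$. A real-valued function $g$ has Fourier coefficients $\hat g(a)=\mathbf E[g\chi_a]$. They satisfy $g=\sum_a\hat g(a)\chi_a$ and Parseval's identity $\sum_a\hat g(a)^2=\mathbf E[g^2]$. The *degree* of $g$ is the largest $wt(a)$ with $\hat g(a)\neq0$. For a function of $k$ bits, the Fast Fourier Transform (FFT) converts between the table of values and the table of coefficients in time $O(k2^k)$. Vectors indexed by subsets of $[n]$ are stored as sorted lists of their nonzero entries, and each subset is stored as a list of its elements.

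The notation $\tilde O$ hides factors polynomial in the logarithms of $n$, $s$, and the reciprocals of the accuracy and confidence parameters. An operation on real numbers, including evaluation of $\tanh$, costs one step. As in [3], so does a membership query. Each of our query points is the exclusive-or of logarithmically many stored strings. Writing the points out in full would add $\tilde O(n)$ steps per query, both here and in [3].

## 3 Sample Size Theorems

Fix $g:\{0,1\}^n\to[-1,1]$ and $0<\theta,\delta<1$. For an $n\times k$ bit matrix $R$ and $y\in\{0,1\}^n$, define
$$g_{R,y}(p)=g(y\oplus Rp),\qquad p\in\{0,1\}^k .$$
Call the pair $(R,y)$ *accurate for $a$* if
$$\left|\chi_a(y)\,\widehat{g_{R,y}}(R^\top a)-\hat g(a)\right|\le\theta .$$

**Lemma 1** *Fix $a$. A uniformly random pair $(R,y)$ is accurate for $a$ except with probability at most $1/(2^k\theta^2)$.*

**Proof:** Since $\chi_{R^\top a}(p)=\chi_a(Rp)$, the number $\chi_a(y)\widehat{g_{R,y}}(R^\top a)$ is the average of $g\chi_a$ over the $2^k$ points $y\oplus Rp$. Each point is uniform and independent of $R$, and for $p\ne p'$ the difference $R(p\oplus p')$ is uniform. The points are therefore pairwise independent, so the average has mean $\hat g(a)$ and variance at most $2^{-k}$. Apply Chebyshev's inequality. □

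**Lemma 2** *Let $v$ be a random estimate of a fixed real vector. Call a coordinate wrong if its error exceeds $\theta$. Suppose that each coordinate is wrong with probability at most $1/8$, and that there are never more than $N\ge1$ wrong coordinates. If $t\ge2\log_2(8N/\delta)$ is odd, then with probability at least $1-\delta$ the coordinatewise median of $t$ independent copies of $v$ has no wrong coordinate.*

**Proof:** Let $p_a$ be the probability that coordinate $a$ of $v$ is wrong, so $\sum_ap_a\le N$. The median is wrong at $a$ only if more than $t/2$ copies are. This has probability at most $2^tp_a^{t/2}=(4p_a)^{t/2}\le4p_a\,2^{1-t/2}$. The sum over $a$ is at most $8N2^{-t/2}\le\delta$. □

## 4 Weak Parity Learning

We estimate the correlations of $g$ with all short parities simultaneously.

**Definition 1** *A $(\theta,d)$-estimate of $g$ is a vector $v$, indexed by the $a$ with $wt(a)\le d$, such that $|v(a)-\hat g(a)|\le\theta$ for every such $a$.*

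### 4.1 Identifying a Short Parity

Let $d\ge1$, and color each $i\in[n]$ independently and uniformly with one of $8d^2$ colors. For each color $c$ and digit position $l$, form a *probe*: the set of all $i$ of color $c$ whose $l$th binary digit is 1. There are $m=8d^2\lceil\log_2(n+1)\rceil$ probes.

The procedure *Decode* takes one sign per probe and reads $-1$ as the digit 1 and $+1$ as the digit 0. This gives one binary number per color. It returns the set of those numbers that lie in $[n]$.

If the elements of $a$ have distinct colors, then *Decode* recovers $a$ from the signs $\chi_a(e_I)$, where $I$ ranges over the probes. Indeed, the number read for a color is the element of $a$ with that color, or 0 if there is none. For fixed $a$ with $wt(a)\le d$, the colors fail to be distinct with probability at most $\binom d2/(8d^2)<1/16$.

### 4.2 Estimating the Spectrum

---

**Input:** Oracle for $g:\{0,1\}^n\to[-1,1]$; degree bound $d$; accuracy $\theta$

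**Output:** A vector $v$ with at most $2^k$ nonzero entries

1. Choose the $m$ probes. Set $k=\lceil\log_2(16(m+1)/\theta^2)\rceil$ and $v=0$.
2. Choose $R\in\{0,1\}^{n\times k}$ and $y\in\{0,1\}^n$ uniformly.
3. Tabulate $g_{R,y}$, and $g_{R,y\oplus e_I}$ for each probe $I$. Apply the FFT to each table.
4. **for each** $z\in\{0,1\}^k$ **do**
   - Let $a$ be the result of *Decode* on the signs of the products $\widehat{g_{R,y}}(z)\cdot\widehat{g_{R,y\oplus e_I}}(z)$.
   - **if** $wt(a)\le d$ and $R^\top a=z$ **then** set $v(a)=\chi_a(y)\,\widehat{g_{R,y}}(z)$.
5. **return** $v$

Figure 1: One trial.

---

Let $\mathit{Estimate}(g,d,\theta,\delta)$ return the coordinatewise median of $t$ independent trials, where $t$ is the least odd integer with $t\ge2\log_2(2^{k+4}/\delta)$.

**Lemma 3** *With probability at least $1-\delta$, $\mathit{Estimate}(g,d,\theta,\delta)$ returns a $(\theta,d)$-estimate of $g$. It makes $\mathrm{poly}(d)\cdot\tilde O(1/\theta^2)$ nonadaptive queries and takes time $\mathrm{poly}(d)\cdot\tilde O(n+1/\theta^2)$.*

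**Proof:** Consider one trial. Fix $a$ with $wt(a)\le d$ and put $z=R^\top a$. The entry $v(a)$ is either 0 or $\chi_a(y)\widehat{g_{R,y}}(z)$.

By Lemma 1 and a union bound, all $m+1$ pairs $(R,y)$ and $(R,y\oplus e_I)$ are accurate for $a$, except with probability at most $1/16$. So with probability at least $7/8$ they are all accurate and the elements of $a$ have distinct colors. In that event $|v(a)-\hat g(a)|\le\theta$:

- If $|\hat g(a)|\le\theta$, both possible values of $v(a)$ are within $\theta$ of $\hat g(a)$.
- If $|\hat g(a)|>\theta$, then $\widehat{g_{R,y'}}(z)$ has the sign of $\chi_a(y')\hat g(a)$ for each of the $m+1$ shifts $y'$. The product for probe $I$ thus has sign $\chi_a(y)\chi_a(y\oplus e_I)=\chi_a(e_I)$. Hence *Decode* returns $a$, and $v(a)$ receives the accurate value.

A wrong coordinate has $v(a)\ne0$ or $|\hat g(a)|>\theta$. By Parseval's identity there are at most $2^k+\theta^{-2}\le2^{k+1}$ such coordinates. Lemma 2 now gives the first claim.

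A trial makes $(m+1)2^k$ queries. It spends $\tilde O(n(m+k))$ time on steps 1 and 2, and $\tilde O(mk2^k)$ on steps 3 and 4. The medians are found by sorting the at most $t2^k$ nonzero entries. □

## 5 Learning DNF

Given $0<\epsilon<1$, set
$$\eta=\frac{\epsilon}{13},\qquad L=\ln\frac1\eta,\qquad d=\left\lceil\log_2\frac{s}{\eta^2}\right\rceil,\qquad B=(2s+1)L,\qquad \theta=\frac\eta B,\qquad\lambda=\frac1{8B^2}.$$
Let $K$ be the convex set of real-valued functions $F$ of degree at most $d$ with $\sum_a|\hat F(a)|\le B$. Every $F\in K$ takes values in $[-B,B]$. We look for $F\in K$ with small *logistic loss*
$$\Phi(F)=\mathbf E\left[\ln\left(1+e^{-fF}\right)\right].$$

### 5.1 Decreasing the Loss

The first lemma is our only use of the fact that $f$ is a DNF.

**Lemma 4** *Some $F^*\in K$ has $\Phi(F^*)\le2\eta$.*

**Proof:** Call a term *short* if it involves at most $d$ variables. Let $S(x)$ count the short terms that $x$ satisfies, and put $F^*=L(2S-1)$. The indicator of a satisfiable short term is a product of at most $d$ factors $(1\pm\chi_{e_i})/2$ on distinct variables. So it has degree at most $d$, and the absolute values of its coefficients sum to 1. Hence $F^*\in K$.

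We have $fF^*\ge L$, except at positive points that satisfy no short term. Those points have total probability at most $s2^{-d}\le\eta^2$, and there $fF^*=-L$. Therefore
$$\Phi(F^*)\le\mathbf E[e^{-fF^*}]\le e^{-L}+\eta^2e^L=2\eta.\qquad\square$$

**Lemma 5** *Let $F\in K$, and let $v$ be a $(\theta,d)$-estimate of $g=(f-\tanh(F/2))/2$. Choose $a$ maximizing $|v(a)|$ and put $H=B\,\mathrm{sign}(v(a))\chi_a$. Then $F'=(1-\lambda)F+\lambda H$ lies in $K$, and*
$$\Phi(F')-8\eta\le(1-\lambda/2)\,(\Phi(F)-8\eta).$$

**Proof:** Since $H\in K$, we have $F'\in K$. Put $w=1/(1+e^{fF})$. Checking the cases $f=\pm1$ shows that $g=fw$. Also $w\le-\ln(1-w)=\ln(1+e^{-fF})$, so $\mathbf E[w]\le\Phi(F)$.

For every function $G$,
$$\Phi(F+G)-\Phi(F)=\mathbf E\left[\ln\left(1-w+we^{-fG}\right)\right].$$
Concavity of the logarithm bounds this from below. The inequalities $\ln(1+u)\le u$ and, for $|u|\le1$, $e^{-u}\le1-u+u^2$ bound it from above. The results are
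$$\Phi(F+G)-\Phi(F)\ge-\mathbf E[gG]\qquad\text{for all }G,\tag{1}$$
$$\Phi(F+G)-\Phi(F)\le-\mathbf E[gG]+\mathbf E[wG^2]\qquad\text{if }G^2\le1\text{ everywhere.}\tag{2}$$

For $P\in K$, the sum $\sum_bv(b)\hat P(b)$ is within $B\theta=\eta$ of $\mathbf E[gP]=\sum_b\hat g(b)\hat P(b)$. The function $H$ maximizes the first sum over $K$, so $\mathbf E[gH]\ge\mathbf E[gF^*]-2\eta$. By (1) with $G=F^*-F$ and Lemma 4,
$$\mathbf E[g(H-F)]\ge\Phi(F)-\Phi(F^*)-2\eta\ge\Phi(F)-4\eta .$$

Now take $G=\lambda(H-F)$. Then $G^2\le4\lambda^2B^2=\lambda/2\le1$, and (2) gives
$$\Phi(F')\le\Phi(F)-\lambda(\Phi(F)-4\eta)+\frac\lambda2\Phi(F)=\left(1-\frac\lambda2\right)\Phi(F)+4\lambda\eta .$$
Subtract $8\eta$ from both sides. □

### 5.2 The Algorithm and Its Complexity

---

**Input:** Membership oracle $MEM(f)$; number of variables $n$; size bound $s$; parameters $0<\epsilon,\delta<1$

**Output:** A threshold of parities whose error is below $\epsilon$ with probability at least $1-\delta$

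1. Set $T=\lceil2L/\lambda\rceil$, $\delta'=\delta/(T+1)$, and $F=0$.
2. $v_f\leftarrow\mathit{Estimate}(f,d,\theta,\delta')$
3. **repeat** $T$ **times**
   - $v_F\leftarrow\mathit{Estimate}(\tanh(F/2),d,\theta,\delta')$
   - Set $v=(v_f-v_F)/2$ and choose $a$ maximizing $|v(a)|$.
   - $F\leftarrow(1-\lambda)F+\lambda B\,\mathrm{sign}(v(a))\chi_a$
4. **return** $\mathrm{sign}(F)$

Figure 2: The DNF learner. Only step 2 queries the target.

---

**Theorem 6** *Let $f$ be a DNF with at most $s$ terms. With probability at least $1-\delta$, the algorithm of Figure 2 returns a hypothesis of error less than $\epsilon$. The hypothesis is a threshold of $O(s^2\log^3(2/\epsilon))$ parities. The algorithm makes $\tilde O(s^2/\epsilon^2)$ nonadaptive membership queries and runs in time $\tilde O(n+s^4/\epsilon^2)$.*

**Proof:** *Error.* Each call to *Estimate* uses fresh random bits, drawn after its input function is determined. By Lemma 3, all $T+1$ calls succeed with probability at least $1-\delta$. In that case Lemma 5 applies in every round. Since $\Phi(0)=\ln2$, the final $F$ satisfies
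$$\Phi(F)\le8\eta+e^{-\lambda T/2}\ln2\le(8+\ln2)\eta .$$
A misclassified point has $fF\le0$, and hence loss at least $\ln2$. So the error is at most $\Phi(F)/\ln2<13\eta=\epsilon$.

*Size and queries.* Each round adds at most one parity, and $T=O(s^2L^3)$. As $d=O(\log(2s/\epsilon))$ and $1/\theta=\tilde O(s/\epsilon)$, Lemma 3 shows that step 2 uses $\tilde O(s^2/\epsilon^2)$ queries and time $\tilde O(n+s^2/\epsilon^2)$.

*Time.* At most $dT$ variables occur in $F$. Coefficients of $\tanh(F/2)$ that involve any other variable vanish, so in step 3 we run *Estimate* on the occurring variables alone. (If there are none, the function is a known constant.) The tables that *Estimate* needs come from the identity
$$F(y\oplus Rp)=\sum_b\hat F(b)\,\chi_b(y)\,\chi_{R^\top b}(p).$$
For each of the at most $T$ indices $b$ in $F$, add $\hat F(b)\chi_b(y)$ to cell $R^\top b$ of an initially zero array of length $2^k$. One FFT turns this array into the table of $F_{R,y}$, and we apply $\tanh(\cdot/2)$ to each entry. A table thus costs $O(Tdk+k2^k)$, and a round needs polylogarithmically many tables. With the rest of *Estimate* and the update of $F$, a round costs $\tilde O(T+1/\theta^2)=\tilde O(s^2/\epsilon^2)$. There are $T=\tilde O(s^2)$ rounds. □

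The number of queries is polynomial in $\log n$, $s$, $1/\epsilon$, and $\log(1/\delta)$. The algorithm is therefore attribute efficient as it stands.

### 5.3 Unknown Size

As in [3], doubling removes the need to know $s$. Here and in Section 6 we use Hoeffding's inequality: the average of $q$ independent $[0,1]$-valued variables deviates from its mean by at least $\gamma$ in a given direction with probability at most $e^{-2q\gamma^2}$.

For $j=0,1,\dots$, run the learner with size bound $2^j$, error parameter $\epsilon/3$, and confidence parameter $\delta_j=\delta/2^{j+2}$. Measure the error of the result on $O(\epsilon^{-2}\log(1/\delta_j))$ fresh uniform examples, so that the measurement is within $\epsilon/3$ of the truth except with probability $\delta_j$. Stop when the measured error is below $2\epsilon/3$. With probability at least $1-\delta$, this happens by $j=\lceil\log_2s\rceil$ and the true error is below $\epsilon$. The cost of a run does not depend on whether its size bound is correct, so the size, query, and time bounds of Theorem 6 are preserved.

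## 6 Weak Parity Learning Without a Degree Bound

The subprogram developed in [3] finds heavy coefficients of every degree. We did not need it for DNF, but it follows quickly from Lemmas 1 and 2 if the probes are replaced by the majority vote of [3, Section 4.3].

**Theorem 7** *Given an oracle for $g:\{0,1\}^n\to[-M,M]$ and $0<\tau\le M$, one can compute a set of indices with $\tilde O(nM^2/\tau^2)$ queries and time such that, with probability at least $1-\delta$, it contains every $a$ with $|\hat g(a)|\ge\tau$ and no $a$ with $|\hat g(a)|<\tau/3$.*

**Proof:** By scaling, assume $M=1$. In this proof put $\theta=\tau/3$. It suffices to compute a $(\theta,n)$-estimate and keep the indices whose entries have magnitude at least $2\theta$.

Modify the trial as follows. Set $k=\lceil\log_2(256/\theta^2)\rceil$ and $q=\lceil8\ln(16n)\rceil$. Draw $R$ and $y_1,\dots,y_q$ independently and uniformly, and start with $v=0$. For each $z\in\{0,1\}^k$, let $a$ consist of those $i$ for which
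$$\widehat{g_{R,y_j}}(z)\cdot\widehat{g_{R,y_j\oplus e_i}}(z)<0$$
for more than half of the $j$. If $R^\top a=z$, set $v(a)=\chi_a(y_1)\widehat{g_{R,y_1}}(z)$. The trial uses $q(n+1)$ FFTs, and $\tilde O(n/\theta^2)$ queries and time in all.

Fix $a$ and put $z=R^\top a$. By Lemma 1 and Markov's inequality, except with probability $1/32$ the matrix $R$ is such that $(R,y)$ is accurate for $a$ for at least $7/8$ of all $y$. Fix such an $R$ and suppose that $|\hat g(a)|>\theta$. For each $i$, the $q$ displayed products are independent, and each has sign $\chi_a(e_i)$ with probability at least $3/4$. So $a$ is recovered except with probability $ne^{-q/8}\le1/16$.

Over the whole trial, $(R,y_1)$ is accurate for $a$ except with probability $1/256$. The two cases in the proof of Lemma 3 now show that $v(a)$ is wrong with probability at most $1/32+1/16+1/256<1/8$. As before, at most $2^{k+1}$ coordinates are wrong, and Lemma 2 completes the proof. □

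## 7 Future Work

Two questions remain. First, the learner of [5] depends linearly on $1/\epsilon$ but uses about $s^4$ queries. Can an argument as short as ours achieve $\tilde O(s^2/\epsilon)$ queries? Second, our learner estimates the spectrum of $\tanh(F/2)$ from scratch in every round, although $F$ changes only slightly. Can this work be shared between rounds to bring the time below $s^4$?
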